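# A Short Proof of Convergence for Inexact Adaptive Proximal Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a neural network with a structured sparsity penalty and an adaptive optimizer calls for a weighted proximal operator, which is usually computed only approximately. Deleu & Bengio (2021) proved that the resulting inexact method keeps the convergence rate of the exact one. In this paper, we give a short proof of their theorem. Once it is raised by a constant, the model minimized at each update lies above the objective, and the gap between the two is smooth. The gradient of this gap is then bounded by its value, as in Mairal's analysis of majorization-minimization, and the theorem follows without any estimate on the length of the updates. The proof removes one assumption and doubles the range of admissible learning rates, up to a threshold that cannot be increased. We also derive the weighted proximal operators of the $\ell_2$ norm and of MCP / $\ell_2$ from a single inequality.

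## 1. Introduction

Regularized training of a model amounts to solving a composite problem

$$\min_{x\in\mathbb R^N} F(x)\triangleq f(x)+h(x), \tag{1}$$

where $f(x)=\mathbb E_\xi[f(x;\xi)]$ is a smooth loss, and the penalty $h$ may be neither differentiable nor convex. Penalties such as the mixed $\ell_1/\ell_2$ norm (Yuan & Lin, 2006) and the group version of the Minimax Concave Penalty (MCP; Zhang, 2010) can remove entire groups of parameters from a network. They are combined with adaptive optimizers through a *weighted proximal operator* (Yun et al., 2020).

Deleu & Bengio (2021) reduced the weighted proximal operators of these two penalties to scalar equations, to be solved numerically. Their main convergence theorem (their Theorem 3) shows that square-summable errors in these operators do not degrade the rate of convergence to stationarity. Its proof first bounds the length of the exact update, in terms that include the stationarity of the exact proximal point. It then bounds this stationarity in terms of the length of the update, and untangles the two estimates with a tuned constant. Finally, it transfers the result to the point that was actually computed.

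In this paper, we show that none of these intermediate estimates is needed. We write the objective as $F=U-\varphi$, where $U$ is the function that the update minimizes and $\varphi$ is smooth and non-negative. At the new iterate, $U$ has a small subgradient because it is almost minimized. The squared gradient of $\varphi$ is bounded by a multiple of $\varphi=U-F$, and this quantity telescopes up to the errors. The complete proof is in Appendix A, and its only tool is the quadratic bound on smooth functions.

## 2. Related work

**Proximal gradient methods.** Xu et al. (2019) established non-asymptotic rates for stochastic proximal gradient descent with a non-convex penalty. Yun et al. (2020) added momentum and preconditioning, and Deleu & Bengio (2021) added inexact updates. Gao et al. (2024) give a compact analysis of momentum without preconditioning, for differentiable or convex penalties. They measure inexactness by the gradient of the subproblem, a criterion going back to Rockafellar (1976), and they assume that the update does not increase the value of the subproblem. All these proofs follow the scheme of Attouch et al. (2013): one estimate relates the decrease of $F$ to the length of the update, and a second one relates this length to a subgradient.

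**Majorization-minimization.** The closest argument to ours is that of Mairal (2013, Proposition 2.1). He proves asymptotic stationarity for the exact minimization of surrogates that majorize the objective and touch it at the current iterate. The idea of bounding the gradient of the surrogate gap by its value is taken from that proof; see also Li et al. (2023) for its use in block methods. A model built from a noisy gradient is not a majorant, but it becomes one after the addition of a constant. This device comes from the literature on inexact oracles (Devolder et al., 2014). For scalar preconditioners, our inequality (8) appears in Nabou et al. (2024, Example 1 and Equation 9), who go on to bound the length of exact updates for a convex $h$. Our contribution is to combine these two ideas, and to show that the combination handles noise, preconditioning and inexact updates in a single estimate.

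**Weighted proximal operators.** The reduction to a scalar equation is known. For the $\ell_2$ norm, Deleu & Bengio (2021) build on Li (2020), and a related procedure appears in Duchi et al. (2011). The formula for MCP / $\ell_2$ is due to Deleu & Bengio (2021). Section 5 only shortens the derivation of these formulas.

## 3. Adaptive proximal optimizers

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|z\|_D^2=\langle z,Dz\rangle$ for a symmetric positive definite matrix $D$. The penalty $h$ takes values in $\mathbb R\cup\{+\infty\}$.

### 3.1. Weighted proximal updates

The weighted proximal operator of $h$ is

$$\operatorname{prox}^D_{\alpha h}(x)=\operatorname*{argmin}_z\ \tfrac12\|z-x\|_D^2+\alpha h(z). \tag{2}$$

At time $t\ge0$, the method of Yun et al. (2020) takes a stochastic gradient $g_t$ of $f$ at $x_t$, a preconditioner $D_t$ and a learning rate $\alpha_t>0$. Starting from $m_{-1}=0$, it forms

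$$m_t=\rho_tm_{t-1}+(1-\rho_t)g_t,\qquad x^\star_{t+1}\in\operatorname{prox}^{D_t}_{\alpha_th}\big(x_t-\alpha_tD_t^{-1}m_t\big).$$

Expanding the square in (2) shows that the exact update $x^\star_{t+1}$ is a global minimizer of

$$z\mapsto\langle m_t,z-x_t\rangle+\frac1{2\alpha_t}\|z-x_t\|^2_{D_t}+h(z). \tag{3}$$

In the inexact method, the next iterate $x_{t+1}$ is an approximation of $x^\star_{t+1}$. After $T$ updates, the output is $x_R$, with $R$ uniform in $\{1,\dots,T\}$.

### 3.2. Smoothness and stationarity

A function $\psi$ is *$\ell$-smooth* on a convex set if it is differentiable at every point of this set, with an $\ell$-Lipschitz gradient there. For $y,z$ in the set, integrating the gradient along $[y,z]$ gives the quadratic bound

$$\big|\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle\big|\le\frac\ell2\|z-y\|^2. \tag{4}$$

Stationarity is measured by the distance from $0$ to the *Fréchet subdifferential* $\widehat\partial F(x)$. This is the set of vectors $v$ such that $F(z)\ge F(x)+\langle v,z-x\rangle-o(\|z-x\|)$ as $z\to x$. Three properties are immediate from the definition: the subdifferential contains $0$ at a minimizer, it reduces to the gradient at a point of differentiability, and adding a differentiable function translates it by the gradient of that function.

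## 4. Convergence analysis

We work under the hypotheses of Deleu & Bengio (2021), with two omissions. We never need their bound on $\|x_{t+1}-x_t\|$, and the bound on the variance of $g_t$ is postponed to Corollary 1.

**Assumption 1** (after Yun et al., 2020).

1. **Smoothness.** The loss $f$ is $L$-smooth on $\mathbb R^N$, and $\Delta\triangleq F(x_0)-\inf F$ is finite.
2. **Gradients and momentum.** For all $t$, $\|g_t\|\le G$ and $\rho_t=\rho_0\mu^t$, where $\rho_0\in[0,1]$ and $\mu\in[0,1)$.
3. **Preconditioning.** For all $t$, $D_t\succeq\delta I$ and $\alpha_tD_t^{-1}\succeq\gamma I$, where $\delta,\gamma>0$.

**Assumption 2** (Deleu & Bengio, 2021). There are tolerances with $\sum_{t\ge0}\varepsilon_{t+1}^2\le K<\infty$ such that each update falls in one of two cases:

1. $x_{t+1}=x^\star_{t+1}$, and $\varepsilon_{t+1}=0$;
2. $x_{t+1}$ lies in the closed ball of radius $\varepsilon_{t+1}$ around $x^\star_{t+1}$, and $h$ is $L'$-smooth on this ball.

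The bound is expressed with the three constants

$$\kappa=\frac\delta{\alpha_0}-L,\qquad M=\frac1\gamma+L,\qquad M'=\frac1\gamma+L'.$$

**Theorem 1.** *Let Assumptions 1 & 2 hold, and let $\alpha_t\le\alpha_0<\delta/L$ for all $t$. Then for every $T\ge1$ and every realization of the stochastic gradients,*

$$\mathbb E_R\big[\operatorname{dist}\big(0,\widehat\partial F(x_R)\big)^2\big]\le\frac{C_1}T\sum_{t=0}^{T-1}\|g_t-\nabla f(x_t)\|^2+\frac{C_2\Delta}T+\frac{C_3}T, \tag{5}$$

*where*

$$C_1=\frac{4M}\kappa,\qquad C_2=4M,\qquad C_3=\frac{16MG^2\rho_0^2}{\kappa(1-\mu^2)}+2M'(M+M')K.$$

We prove Theorem 1 in Appendix A. It contains Theorem 3 of Deleu & Bengio (2021), which asserts (5), with constants independent of $T$, for non-increasing learning rates with $\alpha_0<\delta/(2L)$. The usual consequence for mini-batches (Xu et al., 2019) follows.

**Corollary 1** (Fixed mini-batch size). *In the setting of Theorem 1, let $g_t$ be the average of $b$ estimates of $\nabla f(x_t)$ which, given the past, are independent, unbiased, and of variance at most $\sigma^2$. If $b\ge2C_1\sigma^2/\varepsilon^2$ and $T\ge2(C_2\Delta+C_3)/\varepsilon^2$, then*

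$$\mathbb E\big[\operatorname{dist}\big(0,\widehat\partial F(x_R)\big)^2\big]\le\varepsilon^2,$$

*where the expectation is over $R$ and the samples. In particular, $O(1/\varepsilon^4)$ samples suffice.*

The threshold $\delta/L$ in Theorem 1 cannot be increased. Take $N=1$, $f(x)=x^2/2$ and $D_t=1$, so that $\delta=L=1$. For a constant learning rate $\alpha>1$, let $h(x)=(1/2-1/\alpha)x^2$, which gives $F(x)=(1-1/\alpha)x^2\ge0$. With exact gradients and no momentum, the function (3) equals $\frac12(1-1/\alpha)(z+x_t)^2$ up to a constant, so the exact update is $x_{t+1}=-x_t$. If $x_0\ne0$, the left-hand side of (5) is then a positive constant. The right-hand side tends to $0$ for any choice of $C_1,C_2,C_3$.

## 5. Structured sparsity inducing penalties

The mixed $\ell_1/\ell_2$ norm and group MCP are sums, over disjoint groups of variables, of terms of the form $p(\|x_g\|)$. For a diagonal preconditioner, problem (2) splits over the groups, and it is enough to treat one of them. The $\ell_2$ penalty corresponds to $p'(\theta)=\lambda$, and MCP / $\ell_2$ to $p'(\theta)=\max(\lambda-\theta/\beta,0)$. In both cases $p$ is non-decreasing and $1/\beta$-smooth, with $\beta=\infty$ for the $\ell_2$ penalty. Derivatives at $0$ are one-sided.

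**Theorem 2** (Weighted proximal operator of radial penalties). *Let $h(x)=p(\|x\|)$ on $\mathbb R^n$, where $p$ is non-decreasing and $1/\beta$-smooth on $[0,\infty)$, with $p'(0)=\lambda>0$. Let $D=\operatorname{diag}(d_1,\dots,d_n)$ have smallest diagonal entry $d_{\min}>0$, and let $0<\alpha<\beta d_{\min}$. For $x\in\mathbb R^n$ and $\theta\ge0$, define $w(\theta)\in\mathbb R^n$ by*

$$w_i(\theta)=\frac{d_ix_i}{d_i\theta+\alpha p'(\theta)}. \tag{6}$$

*Then $\operatorname{prox}^D_{\alpha h}(x)=\theta^\star w(\theta^\star)$, where $\theta^\star=0$ if $\|Dx\|\le\alpha\lambda$, and otherwise $\theta^\star$ is the unique positive solution of $\|w(\theta^\star)\|=1$.*

Appendix B proves this with the same quadratic bound (4), and recovers Theorems 1 & 2 of Deleu & Bengio (2021) from it. The proof of Theorem 1 does not depend on this section.

## 6. Conclusion

An adaptive proximal update minimizes an upper bound on the objective, and this bound exceeds the objective at the current iterate by a multiple of the squared gradient error. From this point of view, the convergence theorem of Deleu & Bengio (2021) reduces to the fact that a non-negative smooth function has a small gradient wherever its value is small. The form of the momentum is used only in the final summation. The one-step inequality (11) therefore applies unchanged to any other estimate of the gradient.

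## A. Proof of the convergence analysis

*Proof of Theorem 1.* Fix $t$, let $e_t=m_t-\nabla f(x_t)$, and define the raised quadratic model

$$q(z)=f(x_t)+\langle m_t,z-x_t\rangle+\frac1{2\alpha_t}\|z-x_t\|_{D_t}^2+\frac{\|e_t\|^2}{2\kappa}. \tag{7}$$

By Assumption 1 and $\alpha_t\le\alpha_0$, its Hessian satisfies $(L+\kappa)I\preceq D_t/\alpha_t\preceq I/\gamma$. Set $U=q+h$ and $\varphi=q-f$, so that $F=U-\varphi$.

**Bound on the gradient of $\varphi$.** Applying (4) to $f$ gives, for every $u\in\mathbb R^N$,

$$\varphi(x_t+u)\ge\langle e_t,u\rangle+\frac\kappa2\|u\|^2+\frac{\|e_t\|^2}{2\kappa}=\frac{\|e_t+\kappa u\|^2}{2\kappa}\ge0. \tag{8}$$

Since $\varphi$ is $M$-smooth on $\mathbb R^N$, (4) then yields, for every $z$,

$$0\le\varphi\Big(z-\frac{\nabla\varphi(z)}M\Big)\le\varphi(z)-\frac{\|\nabla\varphi(z)\|^2}{2M}. \tag{9}$$

**Bound on a subgradient of $U$.** The function $U$ differs from (3) by a constant, so $x^\star_{t+1}$ minimizes it. In particular, $U(x^\star_{t+1})\le U(x_t)=F(x_t)+\|e_t\|^2/(2\kappa)$. Hence there is $v\in\widehat\partial U(x_{t+1})$ such that

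$$\|v\|\le M'\varepsilon_{t+1},\qquad U(x_{t+1})\le F(x_t)+\frac{\|e_t\|^2}{2\kappa}+\frac{M'}2\varepsilon_{t+1}^2. \tag{10}$$

Indeed, in the first case of Assumption 2 we take $v=0$. In the second case, $U$ is $M'$-smooth on the ball and $\nabla U(x^\star_{t+1})=0$, so we take $v=\nabla U(x_{t+1})$ and apply (4) between $x^\star_{t+1}$ and $x_{t+1}$. By induction, (10) also shows that every $F(x_t)$ is finite.

**Convergence result.** Since $F=U-\varphi$, the vector $v-\nabla\varphi(x_{t+1})$ belongs to $\widehat\partial F(x_{t+1})$. Using (9) and then (10),

$$\begin{aligned}
\operatorname{dist}\big(0,\widehat\partial F(x_{t+1})\big)^2
&\le2\|\nabla\varphi(x_{t+1})\|^2+2\|v\|^2\\
&\le4M\big(U(x_{t+1})-F(x_{t+1})\big)+2\|v\|^2\\
&\le4M\big(F(x_t)-F(x_{t+1})\big)+\frac{2M}\kappa\|e_t\|^2+2M'(M+M')\varepsilon_{t+1}^2.
\end{aligned} \tag{11}$$

Each $m_t$ is a convex combination of $0,g_0,\dots,g_t$, so it has norm at most $G$. Therefore $\|m_t-g_t\|=\rho_t\|m_{t-1}-g_t\|\le2G\rho_0\mu^t$, and

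$$\|e_t\|^2\le2\|g_t-\nabla f(x_t)\|^2+8G^2\rho_0^2\mu^{2t}.$$

Substitute this in (11) and sum over $t=0,\dots,T-1$. The differences of $F$ add up to at most $\Delta$, the terms $\mu^{2t}$ to at most $1/(1-\mu^2)$, and the terms $\varepsilon_{t+1}^2$ to at most $K$. Dividing by $T$ gives (5). ∎

*Proof of Corollary 1.* Given the past, the $b$ sampling errors are independent and centered, so $\mathbb E\|g_t-\nabla f(x_t)\|^2\le\sigma^2/b$. The expectation of the right-hand side of (5) is thus at most $C_1\sigma^2/b+(C_2\Delta+C_3)/T\le\varepsilon^2$. ∎

## B. Weighted proximal operators

### B.1. Radial penalties

*Proof of Theorem 2.* Each denominator in (6) is continuous in $\theta$, starts from $\alpha\lambda>0$, and increases with slope at least $d_{\min}-\alpha/\beta>0$. For $x\ne0$, the norm $\|w(\theta)\|$ therefore decreases strictly and continuously from $\|Dx\|/(\alpha\lambda)$ to $0$. This shows that $\theta^\star$ is well defined.

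Write $w=w(\theta^\star)$ and $z=\theta^\star w$. Whether or not $\theta^\star=0$, we have $\|w\|\le1$ and $\langle w,z\rangle=\|z\|=\theta^\star$. For any $y$, it follows that $\|y\|-\theta^\star\ge\langle w,y-z\rangle$ and $\big|\|y\|-\theta^\star\big|\le\|y-z\|$. Since $p'\ge0$, applying (4) to $p$ gives

$$h(y)-h(z)\ge p'(\theta^\star)\langle w,y-z\rangle-\frac1{2\beta}\|y-z\|^2.$$

Moreover, (6) can be rewritten as $D(z-x)+\alpha p'(\theta^\star)w=0$. The linear terms therefore cancel in the objective $J$ of (2):

$$\begin{aligned}
J(y)-J(z)&=\langle D(z-x),y-z\rangle+\tfrac12\|y-z\|_D^2+\alpha\big(h(y)-h(z)\big)\\
&\ge\tfrac12\big(d_{\min}-\alpha/\beta\big)\|y-z\|^2.
\end{aligned}$$

Hence $z$ is the unique minimizer of $J$. ∎

### B.2. The $\ell_2$ and MCP / $\ell_2$ penalties

For $p'\equiv\lambda$, Theorem 2 is exactly Theorem 1 of Deleu & Bengio (2021).

For MCP / $\ell_2$, we have $w(\beta\lambda)=x/(\beta\lambda)$. By monotonicity, $\theta^\star>\beta\lambda$ if and only if $\|x\|>\beta\lambda$. In that case $p'(\theta^\star)=0$, and the operator returns $x$. If $\|x\|\le\beta\lambda$, the operator returns $0$ when $\|Dx\|\le\alpha\lambda$. In the remaining case $p'(\theta^\star)=\lambda-\theta^\star/\beta$, so that

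$$\big[\operatorname{prox}^D_{\alpha h}(x)\big]_i=\frac{d_i\beta\theta^\star x_i}{(d_i\beta-\alpha)\theta^\star+\alpha\beta\lambda},\qquad\beta^2\sum_{i=1}^n\left[\frac{d_ix_i}{(d_i\beta-\alpha)\theta^\star+\alpha\beta\lambda}\right]^2=1.$$

The sum is strictly decreasing in $\theta^\star>0$, so this equation has no other positive solution. These three cases form Theorem 2 of Deleu & Bengio (2021).
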